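# Private Learning with Linear Input Layers: Optimal Rates without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a non-convex model with a linear input layer can be trained under differential privacy (DP). Jiang, Krichene and Mayoraz recently proposed conditioning this layer with public features. For a feature matrix $X$ with rows $x_1,\dots,x_n\in\mathbb R^d$, let $\Gamma(X)=\inf_C\max_i\|Cx_i\|\,\|C^{-1}\|_F$. At constant $\epsilon$ and constant embedding dimension, we show that the smallest gradient norm attainable under label DP is $\Gamma(X)/n$ up to logarithms, for every $X$. The lower bound contradicts the non-convex guarantee stated in their paper. The upper bound comes from a new sampling mechanism that also handles private features. For non-convex generalized linear models it attains the optimal rate $\tilde O(\sqrt d/(n\epsilon))$ for $d\le n\epsilon$, improving on $(\sqrt d/(n\epsilon))^{2/3}$ and $d^{2/3}/(n\epsilon)$. For global excess risk with embedding dimension $p$, the worst-case price of non-convexity is $\tilde\Theta(\sqrt p)$. The mechanism is not computationally efficient.

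## 1 Introduction

Many models first map a feature vector $x$ to an embedding $\Theta x$ and then apply a non-linear head. When the features are public, they can be used to shape the noise that protects the labels. The Cond-DP algorithm of Jiang, Krichene and Mayoraz [JKM26] does so by running noisy gradient descent on conditioned features $Cx$.

Their case for a particular $C$ is proved for linear regression. With a non-convex loss, they state a bound on the gradient norm and support the choice of $C$ by experiments. The best possible guarantee has been unknown even for one-dimensional embeddings: published upper bounds exceed the $\sqrt d/(n\epsilon)$ lower bound by polynomial factors when $d\ll n\epsilon$. This leads to the question:

> *How far can the guarantees of feature conditioning be improved when the layers above the embedding make the loss non-convex?*

We show that, for constant embedding dimension, they can be improved to the convex rate and no further. The table gives gradient norms for scalar embeddings, $\|x_i\|\le1$ and $d\le n\epsilon$, omitting logarithms and regularity constants.

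| Method | Gradient norm | Efficient |
|---|---|---|
| Cond-DP analysis with $C=I$, corrected (Remark 4.9) | $(\sqrt d/(n\epsilon))^{1/2}$ | yes |
| Variance reduction [ABG+23, TC22] | $(\sqrt d/(n\epsilon))^{2/3}$ | yes |
| Warm start [LUW24] | $d^{2/3}/(n\epsilon)$ | no |
| **This work (optimal)** | $\sqrt d/(n\epsilon)$ | no |

Our contributions are as follows.

1. We introduce Cascade-DP (Algorithm 1), which is private without convexity or smoothness (Theorem 4.2).
2. We bound its global excess risk (Theorem 4.3) and its gradient norm (Theorem 4.5). The latter depends only logarithmically on the smoothness and the initial loss gap.
3. We prove a gradient lower bound for every feature matrix (Theorem 4.6). It identifies the best conditioning matrix and shows that our rates are tight (Corollaries 4.7 and 4.8).
4. We construct a head on which every private algorithm loses a factor $\sqrt p$, up to logarithms, against the convex risk bound of [JKM26] (Theorem 4.10). Cascade-DP loses no more.

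## 2 Related Work

**Private Non-Convex Optimization.** Arora et al. [ABG+23] prove the $2/3$ rate and an $\Omega(\sqrt d/(n\epsilon))$ lower bound under full DP. They and Lowy, Ullman and Wright [LUW24] also treat non-convex generalized linear models (GLMs), replacing $d$ by the rank but leaving a polynomial gap. Song et al. [SSTT21] give dimension-independent guarantees for noisy gradient descent on GLMs. For general Lipschitz losses, the optimal excess risk in $D$ parameters is $\tilde\Theta(\sqrt D/(n\epsilon))$ with convexity [BST14] and $\tilde\Theta(D/(n\epsilon))$ without it [GTU23].

**Public Features.** Ghazi et al. [GKK+24] give a gradient oracle with error $\tilde O(1/\sqrt{n\epsilon})$ when the private part of a record has a finite domain. Our $\Gamma$ is, up to normalization, the factorization norm $\gamma_F$ used for linear queries by Edmonds, Nikolov and Ullman [ENU20]. Theorem 4.6 combines its standard dual form with a reconstruction argument in the style of [DN03].

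**Sampling and Perturbation.** Cascade-DP combines features of the exponential mechanism [MT07] and objective perturbation [CMS11]. Neel et al. [NRVW20] extend objective perturbation to non-convex losses, with larger error. The recursion of log-partition functions that we use comes from spin glass theory [Rue87, Gue03], and related multiscale Gibbs measures appear in learning theory [AA20]. To our knowledge, its use and analysis as a private mechanism are new.

## 3 Preliminaries

**Problem Formulation.** We minimize $\mathcal L(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)$ over $\theta\in\mathbb R^D$, where $f_i$ is determined by record $i$. The main case is a linear input layer:
$$f_i(\Theta)=\ell(\Theta x_i,y_i),\qquad \Theta\in\mathbb R^{p\times d},\quad D=pd. \tag{1}$$
Here $\ell$ includes the head and is $G$-Lipschitz in its first argument. GLMs are the case $p=1$.

**Privacy.** Two datasets are adjacent if they differ only in the private part of one record. That part is the label under *label DP* and the whole record under *full DP*. A mechanism is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/4$.

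**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_S^2=v^\top Sv$. The symbols $\tilde O,\tilde\Theta$ hide logarithms, including $\log(1/\delta)$. For $X\ne0$,
$$\Gamma(X)=\inf_{C\text{ invertible}}\max_i\|Cx_i\|\,\|C^{-1}\|_F=\inf_{S\succ0,\ \operatorname{tr}S=1}\max_i\|x_i\|_{S^{-1}}.$$
The two forms correspond through $S_C=(C^\top C)^{-1}/\|C^{-1}\|_F^2$. Note that $\max_i\|x_i\|\le\Gamma(X)\le\sqrt d\max_i\|x_i\|$.

## 4 Cascade-DP: Conditioning without Convexity

The mechanism takes a public matrix $S\succ0$ with $\operatorname{tr}S=1$, which encodes the conditioning, and a public bound $\Lambda$ defined in Assumption 4.1. It draws anchors $c_1,\dots,c_{K-1}$, tied to the parameter by increasingly stiff quadratic penalties, and then draws the parameter.

> **Algorithm 1 (Cascade-DP).**
>
> **Input:** $\mathcal L$, $S$, $\Lambda$, a ridge weight $\mu>0$, and a number of levels $K\ge2$.
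>
> 1. Set
> $$\sigma=\frac{32\Lambda K\sqrt{\log(3/\delta)}}{n\epsilon},\qquad \eta_k=\frac{2^{k-1}\mu}{\sigma(\sigma+\Lambda)},\qquad r_k=\frac1{\sigma\eta_k}\qquad(0\le k\le K).$$
> 2. For $c_1,\dots,c_K\in\mathbb R^D$, writing $\theta=c_K$, define
> $$U_K(c_1,\dots,c_K)=\mathcal L(\theta)+\frac\mu2\|\theta\|^2+\sum_{k=1}^{K-1}\frac{\sigma^2\eta_k}2\|\theta-c_k\|_S^2 .$$
> 3. For $k=K,\dots,1$, define
> $$U_{k-1}(c_{<k})=-\frac1{\eta_k}\log\int e^{-\eta_kU_k(c_{<k},c_k)}\,dc_k .$$
> 4. For $k=1,\dots,K$, draw $c_k$ given $c_{<k}$ with density $e^{-\eta_k(U_k-U_{k-1})}$.
>
> **Return** $\hat\theta=c_K$.

Whatever the loss, $\hat\theta-c_k$ is sub-Gaussian at scale $r_k$ in each fixed direction. A single record sees only a few directions, so $c_k$ determines its loss to accuracy proportional to $r_k$. The next draw can therefore use half the temperature at the same privacy cost. Meanwhile, each penalty disturbs the gradient by only $\sigma$.

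### 4.1 Privacy and Utility Guarantees

Full proofs are in Appendices A–D.

**Assumption 4.1.** For the loss $f$ of every possible record there is a matrix $A$, which may be private, such that $\operatorname{tr}(AS^{-1}A^\top)\le\Lambda^2$ and
$$|f(\theta)-f(\theta')|\le\|A(\theta-\theta')\|\quad\text{for all }\theta,\theta'.$$

For model (1) and any conditioning matrix $C$, take $A\Theta=G\,\Theta x_i$ and let $S$ act as $S_C/p$ on each row of $\Theta$. This gives
$$\Lambda=pG\max_i\|Cx_i\|\,\|C^{-1}\|_F. \tag{2}$$
For private features of norm at most one, $C=I$ gives $\Lambda=pG\sqrt d$.

The assumption also covers the semi-sensitive model of [JKM26], whose three blocks are a public embedding, a private embedding and a trainable head. A head with $q$ parameters and Lipschitz constant $\bar G$ has $A=\bar GI$, $S=I/q$ and $\Lambda=q\bar G$. The blocks combine through $S=\frac13\bigoplus_jS_j$ and $A=\sqrt3\bigoplus_jA_j$, giving $\Lambda\le3\sum_j\Lambda_j$.

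**Theorem 4.2 (Privacy guarantee).** *Under Assumption 4.1, Algorithm 1 is $(\epsilon,\delta)$-DP.*

The utility bounds are stated in terms of
$$\alpha:=K\sigma=\frac{32\Lambda K^2\sqrt{\log(3/\delta)}}{n\epsilon}.$$

**Theorem 4.3 (Excess risk, non-convex).** *Under Assumption 4.1, if $2^K\ge4n^2\operatorname{tr}(S^{-1})$, then for every $\theta^*$,*
$$\mathbb E\mathcal L(\hat\theta)+\frac\mu4\mathbb E\|\hat\theta\|^2\le\mathcal L(\theta^*)+\frac\mu2\|\theta^*\|^2+\frac{2\alpha^2}\mu .$$
*In particular, $\mu=2\alpha/R$ gives $\mathbb E\mathcal L(\hat\theta)-\min_{\|\theta\|\le R}\mathcal L(\theta)\le2\alpha R$.*

**Assumption 4.4.** The gradient of $\mathcal L$ is $\beta$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Theorem 4.5 (Stationarity, non-convex).** *Under Assumptions 4.1 and 4.4, if $\mu\le\alpha^2/(4\Delta)$ and $2^K\ge4n^2\operatorname{tr}(S^{-1})(1+\beta/\mu)$, then*
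$$\big(\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\big)^{1/2}\le5\alpha .$$

One can always replace $S$ by $(S+I/D)/2$. This multiplies $\Lambda$ by at most $\sqrt2$ and ensures $\operatorname{tr}(S^{-1})\le2D^2$. The hypotheses of Theorem 4.5 then hold with
$$\mu=\frac{\Lambda^2}{n^2\epsilon^2\Delta},\qquad K=O\Big(\log\big(nD(2+\beta\Delta/\Lambda^2)\big)\Big). \tag{3}$$

### 4.2 Lower Bounds and Optimal Rates

Proofs are in Appendix E. Call a scalar loss $\ell(v,y)$ *regular* if it is 1-Lipschitz and 1-smooth in $v$, and $\ell(0,y)-\inf_v\ell(v,y)\le1$. Convexity is not required.

Let $\mathcal R(X)$ be the smallest bound on $(\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2)^{1/2}$ that $(\epsilon,\delta)$-label-DP algorithms can guarantee on $X$, for all regular losses and all labels.

**Theorem 4.6 (Lower bound, every feature matrix).** *Let $m$ be an integer with $1\le m\le1/\epsilon$, and suppose that each distinct row of $X$ occurs at least $m$ times. For the regular convex loss $\ell(v,y)=(2\log\cosh v-yv)/3$, every $(\epsilon,\delta)$-label-DP algorithm has, for some $y\in\{\pm1\}^n$,*
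$$\big(\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\big)^{1/2}\ge\frac{m\,\Gamma(X)}{6n}.$$

**Corollary 4.7.** *For every $X$,*
$$\frac{\Gamma(X)}{6n}\le\mathcal R(X)\le O\!\left(\frac{\Gamma(X)\log^2(2nd)\sqrt{\log(3/\delta)}}{n\epsilon}\right).$$
*The upper bound is tight up to logarithms if $\epsilon$ is constant, or if each distinct row occurs at least $\lfloor1/\epsilon\rfloor$ times.*

The same conclusion holds for any constant $p$. The upper bound follows from (2), and the lower bound uses a head that reads one coordinate.

**Corollary 4.8 (Non-convex GLMs).** *Let $n\epsilon\ge1$. For regular losses and features in the unit ball of $\mathbb R^d$, the optimal worst-case gradient norm is*
$$\tilde\Theta\left(\min\left\{\frac{\sqrt d}{n\epsilon},\frac1{\sqrt{n\epsilon}}\right\}\right)$$
*under both label DP and full DP. Under full DP, Cascade-DP achieves $\tilde O(\sqrt{\operatorname{rank}X}/(n\epsilon))$ without knowing the rank.*

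**Remark 4.9.** The gradient bound in [JKM26, Theorem 4.10] tends to zero as the number of iterations $T$ grows, with $n,\epsilon,\delta$ fixed. By Theorem 4.6, no private algorithm has this property. In the last step of their Appendix D, the noise term is proportional to $\eta T$ with step size $\eta\propto T^{-1/2}$, so it scales as $\sqrt T$ rather than $1/\sqrt T$. Correcting this and optimizing $T$ gives the first row of the table, for a randomly chosen iterate.

For global risk, non-convexity has a real cost, and the embedding dimension determines it.

**Theorem 4.10 (Lower bound, excess risk).** *Let $n\ge pd/\epsilon$ and $R>0$. There are features of norm at most one and a 1-Lipschitz loss of the form (1) with the following property. Every $(\epsilon,\delta)$-label-DP algorithm has expected excess risk at least*
$$\frac{R\,p\sqrt d}{64\,n\epsilon}$$
*on some dataset that has a global minimizer with $\|\Theta^*\|_F\le R$.*

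Theorem 4.3 with $\Lambda=p\sqrt d$ matches this up to logarithms. For convex losses, [JKM26, Theorem 4.6] gives $\tilde O(R\sqrt{pd}/(n\epsilon))$.

**Comparison.** Let $X=U\Sigma V^\top$ have singular values $s_1,\dots,s_d>0$, and suppose all entries of $U$ are $\pm n^{-1/2}$. For $C=V\Sigma^{-\gamma}V^\top$ and $p=G=1$, equation (2) becomes
$$\Lambda^2=\frac1n\sum_js_j^{2-2\gamma}\sum_js_j^{2\gamma}.$$
The whitening matrix of [JKM26] ($\gamma=1$) gives the same value as no conditioning ($\gamma=0$). Its square root ($\gamma=\frac12$) gives $\Lambda=\sum_js_j/\sqrt n$, which equals $\Gamma(X)$ by (9) with uniform weights. So for the Euclidean gradient norm, the square root is the right choice. When $s_j=1/j$, it gains a factor of order $\sqrt d/\log d$.

## 5 Conclusion

With a linear input layer of constant width, non-convex private learning attains the convex rates up to logarithms. Three questions remain. Can the stationarity rate be achieved in polynomial time? What is its exact dependence on $p$? What is the rate for each $X$ when $\epsilon$ is small and rows are not repeated? In that last case, Corollary 4.7 leaves a factor $1/\epsilon$.

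## Appendix A. Concentration around the Anchors

We write $\theta=c_K$, $c_0=0$ and $\mathbb E_k=\mathbb E[\,\cdot\mid c_1,\dots,c_k]$. Since $S\preceq I$, Assumption 4.1 gives $\|A\|_F\le\Lambda$. Hence $\mathcal L$ is $\Lambda$-Lipschitz. This appendix uses no other property of $\mathcal L$.

The function $U_K$ is a positive definite quadratic form plus a Lipschitz function. Completing the square in $c_k$ shows that step 3 preserves this form. Each conditional density in step 4 is therefore a Gaussian density, with mean linear in $c_{<k}$, times the exponential of a Lipschitz function. So all integrals below converge. These bounds are uniform along a segment between two Lipschitz losses, which justifies differentiation under the integral in Appendix B.

For a Lipschitz function $\psi(c_1,\dots,c_K)$, let $U_k^\psi$ be obtained by running step 3 from $U_K-\psi$.

**Lemma A.1.** *For $1\le k\le K$,*
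$$\mathbb E_{k-1}e^{\eta_k\psi}\le\exp\big(\eta_k(U_{k-1}-U_{k-1}^\psi)\big).$$

*Proof.* Put $V_k=U_k-U_k^\psi$, so that $V_K=\psi$. Steps 3 and 4 give
$$e^{\eta_kV_{k-1}}=\mathbb E_{k-1}e^{\eta_kV_k}.$$
This proves the case $k=K$. If the claim holds for $k+1$, then Jensen's inequality and $\eta_{k+1}=2\eta_k$ give
$$\mathbb E_ke^{\eta_k\psi}\le\big(\mathbb E_ke^{\eta_{k+1}\psi}\big)^{1/2}\le e^{\eta_kV_k}.$$
Applying $\mathbb E_{k-1}$ proves the claim for $k$. ∎

**Lemma A.2.** *For $1\le k<K$ and all $v\in\mathbb R^D$,*
$$\mathbb Ee^{\langle v,\theta-c_k\rangle}\le\exp\big(r_k^2\|v\|_{S^{-1}}^2/2\big).$$
*For $k=0$, the same bound holds with an extra factor $2$.*

*Proof.* For $k\ge1$, take $\psi=\langle v,\theta-c_k\rangle/\eta_k$ and $u=r_k^2S^{-1}v$. Completing the square,
$$\frac{\sigma^2\eta_k}2\|\theta-c_k\|_S^2-\psi=\frac{\sigma^2\eta_k}2\|\theta-c_k-u\|_S^2-\frac{r_k^2\|v\|_{S^{-1}}^2}{2\eta_k}.$$
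The variable $c_k$ appears nowhere else in $U_K$. So subtracting $\psi$ translates $c_k$ and subtracts a constant. The translation disappears when $c_k$ is integrated out. Thus $U_{k-1}-U_{k-1}^\psi=r_k^2\|v\|_{S^{-1}}^2/(2\eta_k)$, and Lemma A.1 gives the claim.

For $k=0$, take $\psi=\langle v,\theta\rangle/\eta_1$ and $u=v/(\eta_1\mu)$. Translating all variables together leaves the anchor penalties unchanged, so
$$U_K(c_1,\dots,c_K)-\psi\ge U_K(c_1-u,\dots,c_K-u)-\Lambda\|u\|-\tfrac\mu2\|u\|^2.$$
Step 3 is monotone, so $U_0-U_0^\psi\le\Lambda\|u\|+\frac\mu2\|u\|^2$. Put $a=r_0\|v\|$, where $r_0=2(\sigma+\Lambda)/\mu$. By Lemma A.1,
$$\log\mathbb Ee^{\langle v,\theta\rangle}\le\frac{\Lambda\|v\|}\mu+\frac{\|v\|^2}{2\eta_1\mu}\le\frac a2+\frac{a^2}8\le\frac16+\frac{a^2}2.$$
Finally, $\|v\|\le\|v\|_{S^{-1}}$ and $e^{1/6}<2$. ∎

Define the Orlicz norm $\|Y\|_*=\inf\{\kappa>0:\mathbb Ee^{Y^2/\kappa^2}\le3\}$. It satisfies the triangle inequality, and conditional expectation does not increase it.

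**Lemma A.3.** *If $\operatorname{tr}(BS^{-1}B^\top)\le b^2$ and $0\le k<K$, then $Y_k=\|B(\theta-c_k)\|$ satisfies $\|Y_k\|_*\le2br_k$.*

*Proof.* Let $g$ be an independent standard Gaussian vector. Let $\lambda_j\ge0$ be the eigenvalues of $BS^{-1}B^\top/b^2$, so that $\sum_j\lambda_j\le1$. By Lemma A.2,
$$\mathbb Ee^{Y_k^2/(4b^2r_k^2)}=\mathbb E\exp\frac{\langle B^\top g,\theta-c_k\rangle}{\sqrt2\,br_k}\le2\,\mathbb E\exp\frac{g^\top BS^{-1}B^\top g}{4b^2}.$$
The right side equals $2\prod_j(1-\lambda_j/2)^{-1/2}\le2\sqrt2<3$. ∎

## Appendix B. Privacy Analysis

*Proof of Theorem 4.2.* Let adjacent datasets differ by replacing $f$ with $f'$, and let $A,A'$ be the corresponding matrices from Assumption 4.1. Put $\psi=(f'-f)/n$. Let $B$ be $\sqrt2/n$ times the matrix obtained by stacking $A$ and $A'$. Then
$$|\psi(\theta)-\psi(\theta')|\le\|B(\theta-\theta')\|,\qquad\operatorname{tr}(BS^{-1}B^\top)\le(2\Lambda/n)^2.$$

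For $s\in[0,1]$, run the algorithm on the $\Lambda$-Lipschitz loss $\mathcal L+s\psi$. Let $\pi_s$ be the joint density of $(c_1,\dots,c_K)$, and take expectations under $\pi_s$. Differentiating step 3 gives $\partial_sU_{k-1}=\mathbb E_{k-1}\partial_sU_k$, so $\partial_sU_k=\mathbb E_k\psi(\theta)$. By step 4, the score is
$$W:=\partial_s\log\pi_s=-\sum_{k=1}^K\eta_k\big(\mathbb E_k\psi(\theta)-\mathbb E_{k-1}\psi(\theta)\big).$$

In the $k$-th term, subtract $\psi(c_{k-1})$ inside both expectations. This gives
$$|W|\le\sum_{k=1}^K\eta_k\big(\mathbb E_kY_{k-1}+\mathbb E_{k-1}Y_{k-1}\big).$$
By Lemma A.3 and $\eta_kr_{k-1}=2/\sigma$,
$$\|W\|_*\le\frac{16\Lambda K}{n\sigma}=\frac{\epsilon}{2\sqrt{\log(3/\delta)}}=:\kappa .$$

Fix an event $E$ and write $P(s)=\pi_s(E)$. If $P(0)\le\delta$, there is nothing to prove. Otherwise $P(s)>0$ for all $s$, because the densities are positive. Jensen's inequality gives
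$$\exp\Big(\mathbb E\big[|W|\,\big|\,E\big]^2/\kappa^2\Big)\le\mathbb E\big[e^{W^2/\kappa^2}\,\big|\,E\big]\le3/P(s).$$
Hence
$$|P'(s)|=|\mathbb E[W\mathbf 1_E]|\le\kappa P(s)\sqrt{\log(3/P(s))}.$$
So $s\mapsto\sqrt{\log(3/P(s))}$ is $\kappa/2$-Lipschitz. Comparing $s=0$ with $s=1$ and squaring,
$$\log\frac{P(0)}{P(1)}\le\kappa\sqrt{\log(3/\delta)}+\frac{\kappa^2}4\le\epsilon .$$
Thus the whole sequence $(c_1,\dots,c_K)$ is $(\epsilon,\delta)$-DP. ∎

## Appendix C. Excess Risk under Non-Convex Losses

*Proof of Theorem 4.3.* Put
$$H(\theta)=\mathcal L(\theta)+\tfrac\mu2\|\theta\|^2,\qquad\Sigma_k=r_k^2S^{-1},\qquad Z=\sum_{k=1}^K\frac{\log\det(2\pi\Sigma_k)}{2\eta_k}.$$
The $k$-th anchor penalty equals $\|\theta-c_k\|^2_{\Sigma_k^{-1}}/(2\eta_k)$. We bound $U_0+Z$ from both sides.

**Lower bound on $U_0+Z$.** Let $\nu=\mu/(2K)$ and $a_k=1/(\nu\eta_k)$. The relative entropy of the conditional law of $c_k$ with respect to $\mathcal N(0,\Sigma_k+a_kI)$ is nonnegative. Therefore
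$$\eta_k\mathbb E[U_k-U_{k-1}]\le\tfrac12\mathbb E\|c_k\|^2_{(\Sigma_k+a_kI)^{-1}}+\tfrac12\log\det\big(2\pi(\Sigma_k+a_kI)\big).$$
We bound the two terms using
$$\|c_k\|^2_{(\Sigma_k+a_kI)^{-1}}=\min_z\Big\{\|c_k-z\|^2_{\Sigma_k^{-1}}+\frac{\|z\|^2}{a_k}\Big\}\le\|c_k-\theta\|^2_{\Sigma_k^{-1}}+\frac{\|\theta\|^2}{a_k}$$
and
$$\log\det(\Sigma_k+a_kI)-\log\det\Sigma_k\le a_k\operatorname{tr}\Sigma_k^{-1}=\frac{\eta_k\sigma^2}\nu .$$
Divide by $\eta_k$ and sum over $k$. The left side telescopes to $\mathbb EU_K-U_0$. The anchor penalties cancel, since $c_K=\theta$. This leaves
$$\mathbb EH(\theta)\le U_0+Z+\frac\mu4\mathbb E\|\theta\|^2+\frac{\alpha^2}\mu. \tag{4}$$

**Upper bound on $U_0+Z$.** Let $q_k$ be the density of $\mathcal N(\theta^*,\Sigma_k)$. Jensen's inequality in step 3 gives
$$U_{k-1}\le\int q_k\,\big(U_k+\eta_k^{-1}\log q_k\big)\,dc_k .$$
Iterate this over $k$. Under the product of the $q_k$, the $k$-th penalty has mean $D(1+r_K^2/r_k^2)/(2\eta_k)$. The entropy of $q_k$ is $\frac12(D+\log\det(2\pi\Sigma_k))$. With $\zeta\sim\mathcal N(0,\Sigma_K)$, we obtain
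$$U_0+Z\le\mathbb EH(\theta^*+\zeta)+\frac D2\Big(\sum_{k=1}^{K-1}\frac{\eta_k}{\eta_K^2}-\frac1{\eta_K}\Big)\le\mathbb EH(\theta^*+\zeta).$$
Assumption 4.1 gives $\mathbb E\|A\zeta\|\le\Lambda r_K$ for each record. Hence
$$U_0+Z\le H(\theta^*)+\Lambda r_K+\tfrac\mu2r_K^2\operatorname{tr}(S^{-1}). \tag{5}$$

**Choice of $K$.** We have $\Lambda\le n\sigma$ and $\operatorname{tr}(S^{-1})\ge D$. The hypothesis on $K$ gives
$$\frac{\mu r_K}\sigma=2^{1-K}\Big(1+\frac\Lambda\sigma\Big)\le\frac1{n\operatorname{tr}(S^{-1})}.$$
It follows that
$$\Lambda r_K\le\frac{\sigma^2}{D\mu},\qquad\mu r_K^2\operatorname{tr}(S^{-1})\le\frac{\sigma^2}\mu. \tag{6}$$
So the last two terms of (5) total at most $3\sigma^2/(2\mu)\le\alpha^2/\mu$. Combining (4) and (5) proves the theorem. ∎

## Appendix D. Stationarity under Non-Convex Losses

*Proof of Theorem 4.5.* Write
$$\nabla\mathcal L(\theta)=\nabla_\theta U_K-\mu\theta-\sum_{k=1}^{K-1}\sigma^2\eta_kS(\theta-c_k).$$
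We bound the root mean square norm of each term.

Expanding Lemma A.2 at $v=0$ gives $\mathbb E(\theta-c_k)(\theta-c_k)^\top\preceq r_k^2S^{-1}$ for $1\le k<K$. Each term of the sum therefore contributes at most $\sigma^2\eta_kr_k\sqrt{\operatorname{tr}S}=\sigma$.

Theorem 4.3 with $\theta^*=0$ gives $\mathbb E\|\mu\theta\|^2\le4\mu\Delta+8\alpha^2\le9\alpha^2$.

The calculation before (6), now with the extra factor $1+\beta/\mu$, gives
$$\sigma^2\eta_K=\sigma/r_K\ge D(\beta+\mu). \tag{7}$$
Given the anchors, $\theta$ has density proportional to $e^{-\eta_KU_K}$, and $\nabla_\theta U_K$ is Lipschitz. Integration by parts yields
$$\mathbb E\|\nabla_\theta U_K\|^2=\frac{\mathbb E\operatorname{tr}\nabla_\theta^2U_K}{\eta_K}\le\frac{D(\beta+\mu)+\sigma^2\sum_{k=1}^{K-1}\eta_k}{\eta_K}\le2\sigma^2 .$$

By the triangle inequality, the total is at most $(K-1)\sigma+3\alpha+\sqrt2\sigma\le5\alpha$. ∎

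## Appendix E. Lower Bounds and Optimal Rates

Under $(\epsilon,\delta)$-DP, adjacent datasets give output laws at total variation distance at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le3\epsilon/4$. Changing $m\le1/\epsilon$ labels therefore gives laws $P,P'$ with
$$\int\min(dP,dP')\ge\tfrac14. \tag{8}$$

We also use the dual formula
$$\Gamma(X)=\max_q\operatorname{tr}Q_q^{1/2},\qquad Q_q=\sum_iq_ix_ix_i^\top, \tag{9}$$
where $q$ ranges over probability vectors. Indeed, the minimax theorem gives $\Gamma^2=\max_q\inf_S\operatorname{tr}(S^{-1}Q_q)$. The inner infimum is at least $(\operatorname{tr}Q_q^{1/2})^2$ by Cauchy–Schwarz, and $S\propto Q_q^{1/2}+\tau I$ approaches this value as $\tau\downarrow0$.

*Proof of Theorem 4.6.* Let $z_1,\dots,z_N$ be the distinct rows, and let $q$ attain (9) for them. Let $U\Sigma V^\top$ be a thin singular value decomposition of the matrix with rows $\sqrt{q_j}z_j$. Put $w_j=Vu_j$, where $u_j$ is row $j$ of $U$. Then
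$$\sum_jw_jw_j^\top\preceq I,\qquad\sum_j\sqrt{q_j}\langle z_j,w_j\rangle=\operatorname{tr}\Sigma=\Gamma(X).$$
By Cauchy–Schwarz, $\sum_j\langle z_j,w_j\rangle^2\ge\Gamma(X)^2$.

Draw independent uniform signs $s_j$. Give label $s_j$ to $m$ fixed copies of $z_j$, and label $1$ to all remaining records. Put
$$e=3n\nabla\mathcal L(\hat\theta)=\sum_i2\tanh(\langle\hat\theta,x_i\rangle)\,x_i-\sum_iy_ix_i .$$
Fix $j$ and condition on all other signs. Then $\langle e,w_j\rangle=h(\hat\theta)-s_ja$, where $a=m\langle z_j,w_j\rangle$ and the function $h$ does not depend on $s_j$. Since $\frac12[(h-a)^2+(h+a)^2]\ge a^2$, inequality (8) gives $\mathbb E\langle e,w_j\rangle^2\ge a^2/4$. Hence
$$\mathbb E\|e\|^2\ge\sum_j\mathbb E\langle e,w_j\rangle^2\ge m^2\Gamma(X)^2/4 .$$
Some choice of labels attains at least this average. ∎

*Proof of Corollary 4.7.* The lower bounds are Theorem 4.6 with $m=1$ and $m=\lfloor1/\epsilon\rfloor$. For the upper bound, choose a nearly optimal $S$ and mix it with $I/d$, so that $\Lambda=2\Gamma(X)$ is valid. Regular losses satisfy Assumption 4.4 with $\Delta=1$ and $\beta=\max_i\|x_i\|^2\le\Lambda^2$. Apply Theorem 4.5 with (3). ∎

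*Proof of Corollary 4.8.* For the lower bound, let $m=\lfloor1/\epsilon\rfloor$ and $k=\min\{d,\lfloor n/m\rfloor\}$. Use the rows $e_1,\dots,e_k$, each at least $m$ times. By (9), $\Gamma=\sqrt k$, and Theorem 4.6 applies. It covers full D​P too, since full DP implies label DP.

The upper bound $\tilde O(\sqrt d/(n\epsilon))$ is Theorem 4.5 with $S=I/d$, $\Lambda=\sqrt d$ and $\mu=1/(n\epsilon)^2$. None of these parameters uses the features.

For the rank statement, let the features span a subspace $F$ of dimension $\rho\ge1$. The energy $U_K$ splits into a function of the $F$-components and a function of the $F^\perp$-components, and step 3 preserves the splitting. So the $F$-components follow steps 2–4 on $F$, with $S'=I/\rho$, $\sigma'=\sigma\sqrt{\rho/d}$, $\Lambda'=\sqrt\rho$, and the same $\eta_k$ and $\mu$. With $r_K'=1/(\sigma'\eta_K)$, inequalities (6) and (7) imply
$$\Lambda'r_K'\le\frac{\sigma'^2}\mu,\qquad\mu r_K'^2\operatorname{tr}(S'^{-1})\le\frac{\sigma'^2}\mu,\qquad\sigma'^2\eta_K\ge\rho(\beta+\mu).$$
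Also $\mu\le(K\sigma')^2/4$. These are the only conditions on the parameters used in Appendices C and D. The gradient norm is therefore at most $5K\sigma'=\tilde O(\sqrt\rho/(n\epsilon))$.

The bound $\tilde O(1/\sqrt{n\epsilon})$ follows from a known trace-of-Hessian argument (cf. [MMZ22]). Run $T=\lceil n\epsilon\rceil$ steps of gradient descent with step size one, adding Gaussian noise of variance $s^2=O(T\log(1/\delta)/(n\epsilon)^2)$ to each coordinate. This is $(\epsilon,\delta)$-DP by Gaussian composition. Since $\nabla^2\mathcal L\preceq X^\top X/n$, whose trace is at most one,
$$\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\mathcal L(\theta_t)-\tfrac12\mathbb E\|\nabla\mathcal L(\theta_t)\|^2+\tfrac12s^2 .$$
A uniformly chosen iterate has mean squared gradient norm at most $2/T+s^2=\tilde O(1/(n\epsilon))$. ∎

*Proof of Theorem 4.10.* Put $r=R/\sqrt d$ and $m=\lfloor1/\epsilon\rfloor$. By volume comparison, the ball of radius $r$ in $\mathbb R^p$ contains $2^p$ points at pairwise distance at least $r/2$. Index them as $a_s$ for $s\in\{\pm1\}^p$. For labels $(j,y)\in[p]\times\{\pm1\}$, define the 1-Lipschitz loss
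$$\ell(v,(j,y))=-\max_{s:\,s_j=y}\big(r/4-\|v-a_s\|\big)_+ .$$

Draw independent uniform $s^1,\dots,s^d\in\{\pm1\}^p$. For each $t\in[d]$ and $j\in[p]$, include $m$ records with feature $e_t$ and label $(j,s^t_j)$. Give the remaining records feature $0$ and a fixed label. The matrix with columns $a_{s^t}$ is a global minimizer and has Frobenius norm at most $R$.

Given the output $\hat\Theta$, let $\hat s^t$ index a point $a_s$ nearest to $\hat\Theta e_t$. Every other point is at distance at least $r/4$ from $\hat\Theta e_t$. So if $\hat s^t_j\ne s^t_j$, the corresponding $m$ records each have excess loss $r/4$. By (8), this happens with probability at least $1/8$. The expected excess risk is therefore at least
$$\frac{dp\,m}n\cdot\frac r4\cdot\frac18\ge\frac{R\,p\sqrt d}{64\,n\epsilon}.$$
Some choice of $s^1,\dots,s^d$ attains at least this average. ∎
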